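# Best-of-Both-Worlds Federated Bandits: Minimax Regret on Every Graph and the Exact Region of Individual Regrets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated bandits in which $V$ agents on a graph of diameter $D$ observe their own losses on $K$ arms but are judged by the network average. We give an anytime algorithm, FedAudit, whose adversarial regret is $O(\sqrt{KT/V}+\sqrt{DT\log K})$. This is minimax optimal on every connected graph. Its stochastic regret is $O(\sum_k \log T/(V\Delta_k)+D\log K)$, so the network cost no longer multiplies the inverse gaps. Both bounds improve the theorem of Hu, Wang & Chen (2026). We then determine exactly how the logarithmic regret can be divided among the agents. The attainable vectors of leading constants form a region that does not depend on the graph, and FedAudit reaches every positive point of it while keeping its adversarial guarantee. Finally, we characterize the sets of agents whose stochastic regret can be kept bounded.

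## 1 Introduction

In a federated multi-armed bandit problem, several agents look for the arm whose loss, averaged over all of them, is smallest. A group of clinics comparing treatments for their combined population is an example. Each clinic sees only its own patients, so no clinic can find the answer alone, and none can sample on behalf of another.

A best-of-both-worlds (BOBW) algorithm must do well on both stochastic and adversarial losses without being told which it faces. Hu, Wang & Chen (2026) gave the first such algorithm for federated bandits, FedFTRL. Write $H=\sum_{k\ne k^*}1/\Delta_k$ and, for a gossip matrix $P$,
$$C_T^P=\frac{\min\{\log(VT),\sqrt V\}}{1-\sigma_2(P)}+2+D .$$
Their bounds appear in Table 1 and leave three questions open.

First, $C_T^P$ can be much larger than the time needed to cross the network. For two equal cliques joined by an edge, $D=3$ but $C_T^P=\Omega(V)$ for every $P$. Second, the stochastic term $C_T^PH/\log K$ exceeds $H\log T/V$ until $\log T$ reaches $VC_T^P/\log K$. Third, FedFTRL keeps the action distributions of all agents close together, although different agents may be informative about different arms. One would like to know who should explore what, and how much each agent must pay.

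| Setting | Algorithm | Individual regret |
|---|---|---|
| Stochastic | FedFTRL | $90H\log T/V+O(C_T^PH/\log K+DK^{1/3}\log K)$ |
| | FedAudit, equal shares | $90H\log T/V+O(D\log K)$ |
| | FedAudit, any shares $\omega$ | $(\omega_v\Lambda_\omega+o(1))\log T$ |
| | Lower bound, some agent $v$ | $(\omega_v\Lambda_\omega-o(1))\log T$ |
| | Exempt agents (Theorem 2) | $O(1)$ |
| Adversarial | FedFTRL | $O(\sqrt{KT/V}+\sqrt{C_T^PT\log K}+DK^{1/3}\log K)$ |
| | Qiu et al. (2026) | $\tilde O(\sqrt{KT/V}+(1-\sigma_2(P))^{-1/4}\sqrt T)$ |
| | FedAudit | $O(\sqrt{KT/V}+\sqrt{DT\log K})$ |
| | Lower bound, every graph | $\Omega(\min\{T,\sqrt{KT/V}+\sqrt{DT\log K}\})$ |

*Table 1: Regret bounds for federated bandits. The constant $\Lambda_\omega\le H/(2V)$ is defined in (2).*

Our contributions are the following.

- **Finite-time bounds.** With equal shares, both bounds of FedAudit are at most those stated for FedFTRL, constants included. The adversarial bound is optimal on every graph. The stochastic network term is additive and free of the gaps.
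- **The regret region.** The user may prescribe the share $\omega_v$ of the regret that each agent bears. For every choice, FedAudit attains the exact optimal leading constant. Algorithms that keep the agents aligned can lose a factor $2V/3$, even for equal shares.
- **Bounded regret.** A prescribed set $U$ of agents can have bounded stochastic regret whenever $|U|<V\min_{k\ne k^*}\Delta_k$, with the same adversarial guarantee. When the optimal mean loss is positive, we give a necessary and sufficient condition.

## 2 Related Work

**Federated bandits.** Zhu et al. (2021) and Zhang et al. (2025) treat the stochastic problem on graphs, and Yi & Vojnovic (2023) introduced the adversarial one. Besides Hu et al. (2026), the closest work is Qiu, Zhang & Cesa-Bianchi (2026). They obtain the optimal dependence on the spectral gap up to logarithms, give a BOBW variant, and leave the tight stochastic rate open. We borrow their use of blocks and of two alternating learners, a device going back to Weinberger & Ordentlich (2002). They allow only gossip. We use a spanning tree, which the model of Hu et al. permits, since FedFTRL takes $P$ and $D$ as inputs and relays records through the graph. For stochastic collaborative bandits with a server, Réda et al. (2022) give allocation lower bounds and Shidani & Vakili (2023) give order-optimal regret. Jung et al. (2020) obtain bounded regret for a free rider who watches others sample the same distributions. In our setting nobody else can sample an agent's distributions.

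**Best-of-both-worlds.** Random checks of discarded arms appear in Bubeck & Slivkins (2012) and Auer & Chiang (2016). Our learning blocks combine the hybrid regularizer of Zimmert & Seldin (2020), the AdaHedge rate of de Rooij et al. (2014), and the self-bounding argument of Zimmert & Seldin (2021). Masoudian et al. (2022) and Schlisselberg et al. (2025) give BOBW bounds under delay.

Exact stochastic constants originate with Lai & Robbins (1985), Burnetas & Katehakis (1996) and Graves & Lai (1997). For one learner, the BOBW algorithm of Ito et al. (2022) is within a factor of about two of that constant. Zhao & Tan (2026) match its order in linear bandits, and arXiv:2612.50118 studies it under corruption. Our probing probabilities resemble the MED policy of Honda & Takemura (2011). Lemma 4 extends the duality of Honda & Takemura (2010) to several agents, using the optimality condition for log-optimal portfolios (Bell & Cover, 1988).

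## 3 Preliminaries

There are $V\ge2$ agents on a known connected undirected graph of diameter $D$, and $K\ge2$ arms. In round $t$, agent $v$ plays $k_{v,t}$, observes $\ell_{v,t}(k_{v,t})\in[0,1]$, and then exchanges messages with its neighbors. With $\bar\ell_t=\frac1V\sum_v\ell_{v,t}$, its regret is
$$R_T(v)=\max_{k}\ \mathbb E\sum_{t=1}^T\big(\bar\ell_t(k_{v,t})-\bar\ell_t(k)\big).$$

In the *adversarial regime* the losses are fixed in advance. In the *stochastic regime* they are independent, and $\ell_{v,t}(k)$ has law $\nu_{v,k}$ with mean $\mu_{v,k}$. Hu et al. mention independence only over time; we read their model as independent across agents too, and we use this. Put $\mu_k=\frac1V\sum_v\mu_{v,k}$. As they do, we assume a unique minimizer $k^*$, and we set $\mu^*=\mu_{k^*}$ and $\Delta_k=\mu_k-\mu^*$. An algorithm is *consistent* if $R_T(v)=o(T^p)$ for every such instance, every $v$ and every $p>0$.

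For $k\ne k^*$ and $n\in\mathbb R_+^V$, let
$$I_k(n)=\inf_{\nu'}\ \sum_v n_v\,\mathrm{KL}(\nu_{v,k},\nu'_v).\tag{1}$$
The infimum is over *alternatives*: laws $\nu'_1,\dots,\nu'_V$ on $[0,1]$ for which all the divergences are finite and the average mean is less than $\mu^*$. We set $\inf\emptyset=\infty$. For *shares* $\omega\in[1,\infty)^V$, define
$$\mathcal R=\Big\{\sum_{k\ne k^*}\Delta_k\,n^k:\ n^k\in\mathbb R_+^V,\ I_k(n^k)\ge1\Big\},\qquad \Lambda_\omega=\inf_{r\in\mathcal R}\max_v\frac{r_v}{\omega_v}.\tag{2}$$
We call $\mathcal R$ the *regret region*. Pinsker's inequality and Cauchy–Schwarz give $I_k(\mathbf 1)\ge2V\Delta_k^2$, so
$$\Lambda_\omega\le H/(2V).\tag{3}$$

**Notations.** We write $e_k$ for a unit vector and $|a|=\sum_va_v$. Logarithms are natural unless a base is shown.

## 4 Algorithm

Fix a breadth-first spanning tree, and group the rounds into *blocks* of length $B=2D+1$. A block contains $s=VB$ observations. Before each block the root sends an instruction down the tree, and afterwards the agents' reports are summed up the tree. Both trips fit into one block, so the instruction for block $j$ can use the reports of all blocks up to $j-2$.

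**Learning blocks.** The root keeps two copies of follow-the-regularized-leader (FTRL), one for odd blocks and one for even blocks. In its $i$-th block, a copy announces the distribution $x_i$ that attains $\Phi_i(L_{i-1})$, where
$$\Phi_i(L)=\min_{x\in\text{simplex}}\{\langle x,L\rangle+F_i(x)\},\qquad F_i(x)=-2\alpha_i\Big(\sum_k\sqrt{x_k}-1\Big)+\gamma_i\sum_kx_k\log x_k .$$
All agents sample independently from $x_i$ in every round of the block. The root receives
$$\hat\ell_i(k)=\frac1s\sum_{v}\sum_{t\in\text{block}}\frac{\ell_{v,t}(k)\,\mathbb I(k_{v,t}=k)}{x_{i,k}}$$
and sets $L_i=L_{i-1}+\hat\ell_i$, starting from $L_0=0$. The rates are
$$\alpha_i=\tfrac32\sqrt{i/s},\qquad\gamma_1=20,\qquad\gamma_{i+1}=\gamma_i+\frac{\delta_i}{\log K},\qquad\delta_i=\langle x_i,\hat\ell_i\rangle+\Phi_i(L_{i-1})-\Phi_i(L_i).$$

**Rules.** Let $W$ be the set of agents allowed to probe. We have $W=[V]$ except in Theorem 2. A *rule* $\pi=(w,a,\lambda)$ consists of a probability vector $w$ on $W$, a vector $a$ indexed by $W$, and a number $\lambda$, all with positive rational entries. Its *multiplier*, and its *growth* on arm $k$ in the stochastic regime, are
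$$X_\pi(v,y)=\frac{a_v+\lambda y/V}{w_v},\qquad g_k(\pi)=\sum_{v\in W}w_v\,\mathbb E_{Y\sim\nu_{v,k}}\log X_\pi(v,Y).$$
If $|a|+\lambda b\le1$, then for all $\ell_1,\dots,\ell_V\in[0,1]$,
$$\sum_{v\in W}w_vX_\pi(v,\ell_v)\le1+\lambda\Big(\frac1V\sum_{v\in W}\ell_v-b\Big)\le1+\lambda\Big(\frac1V\sum_{v=1}^V\ell_v-b\Big).\tag{4}$$
Fix an enumeration of all rules. Let $\Pi_m$ contain those among the first $m$ that satisfy $\lambda\ge1/m$ and $|\log X_\pi|\le m$ on $W\times[0,1]$. Every rule lies in $\Pi_m$ for all large $m$.

**Calibration blocks.** Let $\tau_m=2^{2^m}$. *Epoch* $m$ consists of the blocks $\tau_m<j\le\tau_{m+1}$ and starts with a calibration. For each arm $k$, all agents play $k$ for $m^9$ blocks, and $\hat\mu_k$ is the average loss. For each $\pi\in\Pi_m$ they play $k$ for another $m^9$ blocks, and $\hat g_k(\pi)$ is the time average of $\sum_{v\in W}w_v\log X_\pi(v,\ell_{v,t}(k))$. One further block, on arm 1, lets the last report arrive.

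The *leader* is $\hat k\in\arg\min_k\hat\mu_k$, and the *level* is $b=\hat\mu_{\hat k}+3/m$. A rule in $\Pi_m$ is *eligible* for $k$ if $|a|+\lambda b\le1$ and $\hat g_k(\pi)\ge3/m$. A *plan* assigns an eligible rule $\pi_k=(w_k,a_k,\lambda_k)$ to each $k\ne\hat k$. With $\tilde\Delta_k=\hat\mu_k-\hat\mu_{\hat k}+2/m$, the root chooses a plan minimizing
$$\widehat{\mathrm{cost}}=\max_v\frac1{\omega_v}\sum_{k\ne\hat k}\frac{\tilde\Delta_k\,w_{k,v}}{\hat g_k(\pi_k)-1/m}.$$
It *opens an audit* if a plan exists and $\widehat{\mathrm{cost}}\le\frac2{3V}\sum_{k\ne\hat k}1/\tilde\Delta_k$.

**Audit blocks.** Each arm has a *credit* $S_k$, which starts at zero and is never reset. When an audit opens, every $S_k$ with $k\ne\hat k$ receives a deposit $\beta_m=Km^2e^{m^4}$.

In an audit block everybody plays $\hat k$, apart from at most one *probe*. The root selects arm $k\ne\hat k$ for the probe with probability $p_k=1/(\lambda_kS_k)$. It then draws an agent $u\sim w_k$ and a uniform round $t$ of the block. Agent $u$ plays $k$ in round $t$, and the root updates
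$$S_k\leftarrow S_k\,X_{\pi_k}(u,\ell_{u,t}(k)).$$

Within the current epoch, let $Q_k$ count the probes of $k$, and let $Z_k$ be the sum of the logarithms of their multipliers. Let $\tilde y_j$ be the average loss observed in audit block $j$, with the probe's loss replaced by 1. Let $M$ be the sum of $\tilde y_j-b$ over the audit blocks of the epoch so far. The audit *stops* when the root learns that
$$Z_k<Q_k/m-m^4\ \text{ for some }k,\qquad\text{or}\qquad M>m^2.\tag{5}$$

Finally, put $c_m=K(m+1)m^9+1$, which bounds the number of calibration blocks, and $\varepsilon_m=2K(m+1)e^{-m^5/2}$. Let $m_0\ge20$ be the least integer such that, for all $m\ge m_0$,
$$c_m+2\beta_m+6Km2^m\le\tfrac12\sqrt{\tau_m},\qquad Bc_m+\varepsilon_m(4B\beta_m+3Km2^m)\le2^{m/2}/V.\tag{6}$$

**Algorithm 1** FedAudit (routine of the root)
```
Input: the spanning tree and the shares ω.
Use blocks 1, ..., τ_{m0} as learning blocks.
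for m = m0, m0+1, ... do
    Calibrate, and compute the leader, the level and the plan.
    if an audit opens then
        Deposit β_m on every arm other than the leader.
        while the epoch lasts and the audit has not stopped do
            if the previous block contained a probe then
                run an idle block (all agents play the leader)
            else run an audit block
    Use the remaining blocks of the epoch as learning blocks.
```

Because of the idle blocks, the root knows the result of every earlier probe when it plans an audit block. By (5), every audit block therefore has $S_k\ge\beta_me^{-m^4}=Km^2$, and so
$$\sum_{k\ne\hat k}p_k\le1/m.\tag{7}$$
The second condition in (5) is noticed at most one block late, so $M\le m^2+2$ at all times.

### 4.1 Intuition behind the credits

By (4), a credit grows in expectation by at most the arm's network loss minus $b$. Since credits are nonnegative, no arm can beat the level by more than its deposits in expectation. This holds however unevenly $w$ spreads the probes, and even when some agents never probe. It is the reason we can give up alignment.

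On stochastic losses the credit grows roughly linearly in time, while each probe adds $g_k$ on average to its logarithm. Agent $v$ thus probes arm $k$ about $(w_{k,v}/g_k)\log T$ times. Lemma 4 shows that these allocations reach the boundary of $\mathcal R$.

### 4.2 Intuition behind the communication

The tree delivers exact sums after $O(D)$ rounds, so no mixing time appears. The price is that a learning block commits to one distribution for $B$ rounds. The entropy weight $\gamma_i$ pays for this. It grows with the realized instability $\delta_i$ rather than with time, which keeps the network term free of the gaps.

**Theorem 1.** *Run FedAudit with shares $\omega\in[1,\infty)^V$, and let $B=2D+1$.*

*(a) In the adversarial regime, for all $T$ and $v$,*
$$R_T(v)\le9\sqrt{KT/V}+6\sqrt{BT\log K}+48B\log K .$$

*(b) In the stochastic regime, for all $T$ and $v$,*
$$R_T(v)\le(88+2\omega_v)\sum_{k\ne k^*}\frac{\log T}{V\Delta_k}+88B\log K .$$

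*(c) In the stochastic regime,*
$$\lim_{T\to\infty}\ \max_v\frac{R_T(v)}{\omega_v\log T}=\Lambda_\omega .$$

*Each tree edge carries $O(K)$ numbers per block, and no other edge is used.*

**Theorem 2.** *Fix a nonempty proper subset $U$ of the agents. A variant of FedAudit keeps part (a) and the communication bound of Theorem 1, and gives every agent $O(\log T)$ regret on every instance. Moreover, it has $\sup_TR_T(u)<\infty$ for all $u\in U$ whenever*
$$\frac1V\sum_{u\in U}\mu_{u,k}<\Delta_k\quad\text{for all }k\ne k^*.\tag{8}$$
*Conversely, if $\mu^*>0$ and (8) fails, then every consistent algorithm with $O(\sqrt T)$ worst-case adversarial regret has $\sum_{u\in U}R_T(u)\to\infty$.*

**Theorem 3.** *The following hold on every connected graph, even with unlimited message sizes.*

*(a) For every algorithm and every $T$, some loss sequence forces $\max_vR_T(v)\ge c\min\{T,\sqrt{KT/V}+\sqrt{DT\log K}\}$, where $c>0$ is universal. Some stochastic instance with all gaps at least $1/2$ forces $\max_vR_T(v)\ge\min\{T,D\}/8$.*

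*(b) For every consistent algorithm, each finite limit point of $(R_T(v)/\log T)_{v\in[V]}$ lies in $\mathcal R$.*

**Remark 1.** Since $R_T(v)\le T$ and $\min\{T,B\log K\}\le\sqrt{BT\log K}$, Theorem 1(a) matches Theorem 3(a) up to a universal constant. To compare with Hu et al., note that $B\le2C_T^P$, $48B\le72D+24C_T^P$ and $H\ge K-1\ge\log^2K$. Hence (a) is below their adversarial bound. For $\omega=\mathbf 1$, (b) is below the first two terms of their stochastic bound, $90H\log T/V+180C_T^PH/\log K$.

**Remark 2.** If $r\in\mathcal R$ has positive entries, the shares $\omega=r/\min_vr_v$ give $\limsup_T R_T(v)/\log T\le r_v$ for all agents at once. Together with Theorem 3(b), this identifies the attainable region up to closure. Neither the graph nor the adversarial guarantee shrinks it.

**Remark 3.** Alignment can cost a factor of order $V$. Let $K=V+1$, and give the last arm the constant loss $1/(4V)$. Let arm $k\le V$ be Bernoulli$(1/2)$ at agent $k$ and zero elsewhere. All gaps equal $\Delta=1/(4V)$, and $I_k(n)=\kappa n_k$ with $\kappa=\mathrm{kl}(1/2,1/4)$. Thus $\Lambda_{\mathbf 1}=\Delta/\kappa$. Under a consistent algorithm, agent $k$ plays arm $k$ at least $(1-o(1))\log T/\kappa$ times in expectation, by (14) below. If the agents' action probabilities agree within a factor $3/2$, as in Lemma 1 of Hu et al., every agent then has regret at least $(\frac23V\Lambda_{\mathbf 1}-o(1))\log T$.

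## 5 A Sketch of the Proof of Theorem 1

Complete proofs are in Sections 7–12. Fix $T$ and write
$$J=\lfloor T/B\rfloor,\qquad\mathcal M=\{m\ge m_0:\tau_m<J\},\qquad J_m=\min\{J,\tau_{m+1}\}.$$
Let $y_j(k)$ be the average of $\bar\ell_t(k)$ over block $j$. Let $\mathcal G_m$ be the history at the end of the calibration of epoch $m$, and let $S_k^m$ be the credit just after that epoch's deposit.

### 5.1 Adversarial Bound

The key lemma controls the audits in both regimes.

**Lemma 1.** *(a) For every arm $k$, with $\hat k_j$ the leader in block $j$,*
$$\mathbb E\sum_{\text{audit blocks }j\le J}\big(y_j(\hat k_j)-y_j(k)\big)\le2\sum_{m\in\mathcal M}\beta_m\,\mathbb P(\text{epoch $m$ opens an audit with }\hat k\ne k).$$
*(b) Suppose that epoch $m\in\mathcal M$ opens an audit and $k\ne\hat k$. The values of $Z_k$ and $Q_k$ after block $J_m$ satisfy*
$$\mathbb E[Z_k\mid\mathcal G_m]\le\log(1+J_m/S_k^m)\le\log J_m,\qquad\mathbb E[Q_k\mid\mathcal G_m]\le3m2^m .$$

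With (6), this shows that calibration, audit and idle blocks cost at most $\sqrt{BT}$ in total. The FTRL analysis of Lemma 3 supplies the remaining terms.

### 5.2 Stochastic Bound

Self-bounding controls the learning blocks, and the opening condition limits the cost of the probes. This gives part (b). For part (c), we show that late audits open with nearly optimal plans and rarely stop, so the learning blocks cost only $O(1)$. The credit carried into epoch $m$ is at least $\tau_m^{1-o(1)}$ with probability tending to one. Epoch $m$ therefore costs agent $v$ at most about $\omega_v\Lambda_\omega\log(J_m/\tau_m)$, and these costs telescope.

## 6 Conclusion

One algorithm is minimax optimal on every graph and divides the stochastic regret optimally for any prescribed shares. The finite-time bounds hold at all horizons. Theorem 1(c) and the bounded regret in Theorem 2, however, are asymptotic. Audits begin only when $\log T$ exceeds a very large polynomial in $K$ and $V$, and we prove no convergence rate. A practical schedule, a version that uses only gossip, and the removal of $\log K$ from the additive term remain open.

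## 7 Notations

Let $\mathcal F_j$ be generated by the instructions, plays and observations of blocks $1,\dots,j$. In the analysis, a credit is updated at the end of the block containing the probe. The type of block $j$, its distribution $x_i$ and its probabilities $p_k$ are $\mathcal F_{j-1}$-measurable. The root's coins for block $j$ do not affect the plays of block $j-1$. Given $\mathcal F_{j-1}$, they therefore have the stated law and are independent of the losses of block $j$.

Since $\log\tau_m$ doubles with $m$, and $2^{20}\le2^m<\log_2T$ on $\mathcal M$,
$$\sum_{\mathcal M}\log J_m\le3\log T,\qquad\sum_{\mathcal M}\sqrt{\tau_m}\le2\sqrt J,\qquad\sum_{\mathcal M}2^{m/2}\le\min\Big\{4\sqrt{\log_2T},\ \tfrac12\log T\Big\}.\tag{9}$$

In the stochastic regime we use three nested events.

- $A_m$: every estimate $\hat\mu_k$ and $\hat g_k(\pi)$ of epoch $m$ is within $1/m$ of its mean.
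- $O_m$: the event $A_m$ holds and the audit opens.
- $E_m$: the event $O_m$ holds and (5) never occurs during the epoch.

Each estimate averages $m^9$ independent block statistics in $[-m,m]$. Hoeffding's inequality and a union bound give $\mathbb P(A_m^c)\le\varepsilon_m$.

## 8 Auxiliary Lemmas

**Fact 1** (Hoeffding's lemma and Ville's inequality). *If $\xi$ lies in an interval of length $L$ and $\mathbb E\xi\le-d<0$, then $\mathbb Ee^{\theta\xi}\le1$ for $\theta=8d/L^2$. If $e^{\theta Y_j}$ is a supermartingale, then $Y$ ever exceeds its value at a given stopping time by more than $h$ with probability at most $e^{-\theta h}$.*

**Fact 2** (Garivier et al., 2019). *Let $\mathbb P'$ be the law of the game when the laws of arm $k$ are replaced by $(\nu'_v)$. Let $N_{v,k}$ count the plays of $k$ by $v$ up to round $T$. For every event $\mathcal E$ determined by these rounds,*
$$\sum_v\mathbb E[N_{v,k}]\,\mathrm{KL}(\nu_{v,k},\nu'_v)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2 .$$

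Fact 2 applies because a single learner with $VK$ arms can simulate the network.

**Lemma 2.** *We have $0\le\delta_i\le1$. For every $c\le2$,*
$$\delta_i\le\frac35\sum_k\big(\hat\ell_i(k)-c\big)^2\min\Big\{\frac{x_{i,k}}{\gamma_i},\ \frac{2x_{i,k}^{3/2}}{\alpha_i}\Big\}.$$

*Proof.* We have $\Phi_i(L_{i-1})\le\Phi_i(L_i)\le\Phi_i(L_{i-1})+\langle x_i,\hat\ell_i\rangle$, and $\langle x_i,\hat\ell_i\rangle$ is an average of observed losses. This proves the first claim.

Let $f(u)=-2\alpha_i\sqrt u+\gamma_iu\log u$, with Bregman divergence $D_f$. Since $x_i$ is interior, its optimality condition gives
$$\delta_i=\max_{u\in\text{simplex}}\sum_k\big[z_k(x_{i,k}-u_k)-D_f(u_k,x_{i,k})\big],\qquad z_k=\hat\ell_i(k)-c\ge-2 .$$
Maximize each term separately over $u_k\ge0$. The maximizer satisfies $f'(u_k)=f'(x_{i,k})-z_k$. If $u_k>x_{i,k}$, this implies $\gamma_i\log(u_k/x_{i,k})\le2$. So $u_k\le e^{1/10}x_{i,k}$ in all cases.

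Between $x_{i,k}$ and $u_k$ we thus have $f''\ge e^{-3/20}f''(x_{i,k})\ge\frac56f''(x_{i,k})$. Hence the term is at most $\frac35z_k^2/f''(x_{i,k})$. It remains to use $f''(x)=\frac12\alpha_ix^{-3/2}+\gamma_i/x$. ∎

**Lemma 3.** *Suppose that one FTRL copy plays $N$ of the first $J$ blocks, where $N\le\bar N$ and $\bar N$ is deterministic. Let $\rho(k)=\mathbb E\sum_{i\le N}\langle x_i-e_k,\hat\ell_i\rangle$. In the adversarial regime,*
$$\rho(k)\le6.2\sqrt{K\bar N/s}+3.2\sqrt{\bar N\log K}+20\log K+2 .$$
*In the stochastic regime,*
$$\rho(k^*)\le43.6\,\frac Hs\,\mathbb E\sum_{i\le N}\frac1i+43\log K .$$

*Proof.* Put $\alpha_0=\gamma_0=0$, so that $F_0=0$. Then $\Phi_{i-1}(L_{i-1})-\Phi_i(L_{i-1})\le F_{i-1}(x_i)-F_i(x_i)$ and $\Phi_N(L_N)\le L_N(k)$. The entropy is at most $\log K$, and $\gamma_N\log K\le20\log K+\sum_{i\le N}\delta_i$. Summing the definition of $\delta_i$ gives
$$\sum_{i\le N}\langle x_i-e_k,\hat\ell_i\rangle\le20\log K+2\sum_{i\le N}\delta_i+2\sum_{i\le N}(\alpha_i-\alpha_{i-1})\Big(\sum_{k'}\sqrt{x_{i,k'}}-1\Big).\tag{10}$$
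Let $\mathbb E_i$ condition on the history before the copy's $i$-th block. That history determines whether $i\le N$. Under $\mathbb E_i$, the estimate $\hat\ell_i(k)$ averages $s$ independent terms with second moments at most $1/x_{i,k}$. Its variance is therefore at most $1/(sx_{i,k})$.

*Adversarial regime.* Apply Lemma 2 with $c=0$. Use the first entry of the minimum for the squared mean and the second for the variance. This gives
$$\mathbb E_i\delta_i\le\frac3{5\gamma_i}+\frac45\sqrt{\frac K{si}}.$$
Let $\Gamma=\sqrt{\bar N/\log K}$. The steps with $\gamma_i\le20+\Gamma$ form an initial segment, on which $\sum\delta_i\le\Gamma\log K+1$. Applying the last display to the other steps yields
$$\mathbb E\sum_{i\le N}\delta_i\le1.6\sqrt{\bar N\log K}+1+1.6\sqrt{K\bar N/s}.$$
The last term of (10) is at most $3\sqrt{K\bar N/s}$, and the first claim follows.

*Stochastic regime.* Let $r_i=\sum_k\Delta_kx_{i,k}$ and $q_i=\sum_{k\ne k^*}\sqrt{x_{i,k}}$. Then $\rho(k^*)=\mathbb E\sum_{i\le N}r_i$.

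If $x_{i,k^*}\ge1/2$, take $c=\hat\ell_i(k^*)\le2$. The $k^*$ term in Lemma 2 vanishes. For $k\ne k^*$, the difference $\hat\ell_i(k)-c$ has mean $\Delta_k$ and variance at most $\frac1s(1/x_{i,k}+1/x_{i,k^*})\le2/(sx_{i,k})$.

If $x_{i,k^*}<1/2$, take $c=\mu^*$ and use $\sqrt{x_{i,k^*}}\le\sqrt{1-x_{i,k^*}}\le q_i$. In both cases,
$$\mathbb E_i\delta_i\le\frac35\Big(\frac{r_i}{20}+\frac{4q_i}{s\alpha_i}\Big)=0.03\,r_i+\frac{1.6\,q_i}{\sqrt{si}} .$$
The last term of (10) is at most $\sum_i3q_i/\sqrt{si}$. Hence
$$0.94\,\rho(k^*)\le20\log K+6.2\,\mathbb E\sum_{i\le N}\frac{q_i}{\sqrt{si}}.$$
Apply $6.2\sqrt{x/(si)}\le0.47\Delta_kx+6.2^2/(1.88\,si\Delta_k)$ to each suboptimal arm and rearrange. ∎

**Lemma 4.** *Let $W=[V]$, let $w$ be a positive rational probability vector, and let $k\ne k^*$. For every $g<I_k(w)$ there is a rule $\pi=(w,a,\lambda)$ with $|a|+\lambda\mu^*<1$ and $g_k(\pi)>g$.*

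*Proof.* For real $a\ge0$ and $\lambda\ge0$, write $G(a,\lambda)=\mathbb E\log X(v,Y)\in[-\infty,\infty)$ for the growth, where $v\sim w$ and $Y\sim\nu_{v,k}$. This function is nondecreasing in each coordinate. If $\mu^*=0$, take $a=w/2$ and let $\lambda\to\infty$. Then $G\to\infty$, because $\mu_k>0$.

Now let $\mu^*>0$. On the compact convex set $\{|a|+\lambda\mu^*=1\}$ the multipliers are uniformly bounded above, so $G$ is upper semicontinuous by Fatou's lemma. It attains a maximum $G^*\ge G(w,0)=0$. The maximizing multiplier $X^*$ is therefore positive almost surely.

For any other multiplier $X$ from this set and any $\epsilon\in(0,\frac12]$, optimality gives
$$\mathbb E\,\epsilon^{-1}\log\big(1+\epsilon(X/X^*-1)\big)\le0 .$$
The integrand is at least $-2\log2$ and increases to $X/X^*-1$ as $\epsilon\downarrow0$. Thus $\mathbb E[X/X^*]\le1$. The choices $(a,\lambda)=(e_v,0)$ and $(0,1/\mu^*)$ give
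$$\int\frac{\nu_{v,k}(dy)}{X^*(v,y)}\le1\quad\text{for each }v,\qquad\frac1V\sum_v\int\frac{y\,\nu_{v,k}(dy)}{X^*(v,y)}\le\mu^*.$$

Let $\nu'_v$ be the measure $(1-\epsilon)\nu_{v,k}/X^*(v,\cdot)$, completed to a probability law by an atom at 0. The average mean of these laws is at most $(1-\epsilon)\mu^*$, and $d\nu_{v,k}/d\nu'_v\le X^*(v,\cdot)/(1-\epsilon)$. So $\nu'$ is an alternative, and $I_k(w)\le G^*-\log(1-\epsilon)$. Letting $\epsilon\to0$ gives $G^*\ge I_k(w)$.

Finally, multiply the maximizer by $1-\epsilon$, which changes $G$ by $\log(1-\epsilon)$. Then round its coordinates up to positive rationals while keeping $|a|+\lambda\mu^*<1$. For small $\epsilon$ this is the required rule. ∎

## 9 Proof of Lemma 1

Consider an audit block $j$ with $\hat k\ne k$. The probing agent has law $w_k$, the round is uniform, and $p_kS_k=1/\lambda_k$. By (4), the increment of $S_k$ in this block satisfies
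$$\mathbb E[\text{increment of }S_k\mid\mathcal F_{j-1}]\le\mathbb E[y_j(k)\mid\mathcal F_{j-1}]-b\le1 .\tag{11}$$

(a) Let $\Sigma$ denote summation over the audit blocks $j\le J$ with $\hat k_j\ne k$. The other audit blocks contribute zero. Let $b_j$ be the level in block $j$, and let $P_m$ be the probability in the statement. Outside these blocks, $S_k$ changes only through deposits. Since $S_k\ge0$, (11) gives
$$\mathbb E\,\Sigma\,\big(b_j-y_j(k)\big)\le\sum_{\mathcal M}\beta_mP_m .$$
Also $y_j(\hat k_j)\le\tilde y_j$, and $M\le m^2+2\le\beta_m$ in each epoch. So $\mathbb E\,\Sigma\,(y_j(\hat k_j)-b_j)$ obeys the same bound. Add the two inequalities.

(b) We have $Z_k=\log(S_k/S_k^m)$, and (11) gives $\mathbb E[S_k\mid\mathcal G_m]\le S_k^m+J_m$. Jensen's inequality proves the first bound. It is at most $\log J_m\le2^{m+1}$, because $S_k^m\ge2$ and $J_m\ge2$.

The first condition of (5) did not hold before the last probe of $k$, and each log-multiplier is at least $-m$. Hence $Z_k\ge(Q_k-1)/m-m^4-m$. For $m\ge20$ this gives
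$$\mathbb E[Q_k\mid\mathcal G_m]\le m2^{m+1}+m^5+m^2+1\le3m2^m.\qquad∎$$

## 10 Proof of Theorem 1

### 10.1 Lemmas

This subsection concerns the stochastic regime. Lemmas 5–7, like Lemma 1, hold for any $W$. They do not depend on how the leader and the plan are selected, or on the cost threshold. Put $\mu_k^W=\frac1V\sum_{v\in W}\mu_{v,k}$.

**Lemma 5.** *On $O_m$ we have $\hat k=k^*$ and $b\ge\mu^*+2/m$. Moreover, $g_k(\pi_k)\ge2/m$ and $\mu_k^W>\mu^*$ for all $k\ne k^*$.*

*Proof.* Accuracy and eligibility give $b\ge\mu_{\hat k}+2/m$, and $g_k(\pi_k)\ge2/m$ for $k\ne\hat k$. By Jensen's inequality and (4),
$$0<g_k(\pi_k)\le\log\big(1+\lambda_k(\mu_k^W-b)\big).$$
Thus $\mu_k\ge\mu_k^W>b>\mu_{\hat k}$ for every $k\ne\hat k$. ∎

**Lemma 6.** *(a) $\mathbb P(O_m\setminus E_m)\le Ke^{-2m}$.*

*(b) Fix $\eta\in(0,1)$ and $k\ne k^*$. The probability that $E_m$ holds and epoch $m$ ends with $S_k<\tau_{m+1}^{1-\eta}$ tends to zero.*

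*Proof.* Condition on $\mathcal G_m$ and assume $O_m$.

(a) The process $Q_k/m-Z_k$ moves only at probes of $k$. Given the past and the occurrence of such a probe, its increment lies in an interval of length $2m$ and has mean at most $-1/m$. Apply Fact 1 with $\theta=2/m^3$. From any stopping time on, the process rises by more than $m^4$ with probability at most $e^{-2m}$.

In an audit block, the increment of $M$ lies in an interval of length 1. By (7) and Lemma 5, its conditional mean is at most $\mu^*+1/m-b\le-1/m$. So $M$ ever exceeds $m^2$ with probability at most $e^{-8m}$. A union bound proves (a).

(b) Let $h=\tau_{m+1}^{1-\eta}e^{m^4}$. Suppose that $S_k$ reaches $h$ during the audit and ends below $\tau_{m+1}^{1-\eta}$. Then $Q_k/m-Z_k$ rises by more than $m^4$ after the hitting time, which has probability at most $e^{-2m}$.

Suppose instead that $S_k$ stays below $h$. On $E_m$ there are at least $(\tau_{m+1}-\tau_m-c_m)/2\ge\tau_{m+1}/4$ audit blocks. The bound $X_{\pi_k}(v,1)\le e^m$ implies $\lambda_k\le Ve^m$. So the sum of $p_k$ over the audit blocks is at least $\tau_{m+1}/(4Ve^mh)$. This sum has conditional expectation $\mathbb E[Q_k\mid\mathcal G_m]\le3m2^m$, by Lemma 1(b) with $J=\tau_{m+1}$. By Markov's inequality, this case has probability at most
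$$12Vm2^me^{m+m^4}\tau_{m+1}^{-\eta}\to0.\qquad∎$$

**Lemma 7.** *We have $R_T(v)\le B+\mathrm{Learn}+\mathrm{Cal}_v+\mathrm{Err}+\mathrm{Probe}_v$. Here $\mathrm{Cal}_v\le B\sum_{\mathcal M}c_m$ is the regret of $v$ in calibration blocks, and*
$$\mathrm{Learn}\le87.2\,\frac{H\log T}V+86B\log K,\qquad\mathrm{Err}=\sum_{\mathcal M}\varepsilon_m(4B\beta_m+3Km2^m),$$
$$\mathrm{Probe}_v=\sum_{m\in\mathcal M}\mathbb E\Big[\mathbb I_{O_m}\sum_{k\ne k^*}\frac{\Delta_kw_{k,v}}{g_k(\pi_k)}\log\Big(1+\frac{J_m}{S_k^m}\Big)\Big],\tag{12}$$
*with $w_{k,v}=0$ for $v\notin W$. If $\sum_m2^m\mathbb P(O_m^c)<\infty$, then $\mathrm{Learn}$ is bounded in $T$.*

*Proof.* We split $R_T(v)=\mathbb E\sum_t\Delta_{k_{v,t}}$ by the type of play. The incomplete last block costs at most $B$.

*Learning blocks.* Let $N'$ be their number among the first $J$ blocks. Applying Lemma 3 to both copies bounds their cost by
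$$\mathrm{Learn}=87.2\,\frac HV\,\mathbb E\sum_{i\le N'}\frac1i+86B\log K.$$
Since $N'\le T/3$, the harmonic sum is at most $\log T$.

For the last claim, Lemma 6(a) and the hypothesis give $\sum_m2^m\mathbb P(E_m^c)<\infty$. Let $m^\dagger$ be the last epoch in which $E_m$ fails, or $m_0-1$ if there is none. Then $\mathbb E2^{m^\dagger}<\infty$. No learning block occurs after epoch $m^\dagger$, so the harmonic sum is at most $1+2^{m^\dagger+1}$.

*Plays of the leader.* Each idle block follows an audit block with the same leader. These plays thus cost at most $2B\,\mathbb E\sum_{\text{audit }j\le J}\Delta_{\hat k_j}$. By Lemma 1(a) with $k=k^*$ and Lemma 5, this is at most $4B\sum_{\mathcal M}\beta_m\varepsilon_m$.

*Probes.* Those made on $A_m^c$ cost at most $3Km2^m\varepsilon_m$, by Lemma 1(b). On $O_m$, each probe of $k$ goes to $v$ with probability $w_{k,v}$ and adds $g_k(\pi_k)$ to $Z_k$ in conditional expectation. Given $\mathcal G_m$, the expected number of probes of $k$ by $v$ is therefore $w_{k,v}\,\mathbb E[Z_k\mid\mathcal G_m]/g_k(\pi_k)$. Lemma 1(b) now gives (12). ∎

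For a plan with leader $k^*$, define $\mathrm{cost}=\max_v\omega_v^{-1}\sum_{k\ne k^*}\Delta_kw_{k,v}/g_k(\pi_k)$.

**Lemma 8.** *In Algorithm 1, $\mathrm{cost}\le2H/(3V)$ on $O_m$. For each $\eta>0$ and all large $m$, we have $O_m=A_m$, and $\mathrm{cost}\le\Lambda_\omega+\eta$ on this event.*

*Proof.* On $A_m$ with leader $k^*$,
$$\Delta_k\le\tilde\Delta_k\le\Delta_k+4/m,\qquad g_k(\pi)-2/m\le\hat g_k(\pi)-1/m\le g_k(\pi).\tag{13}$$
So $\mathrm{cost}\le\widehat{\mathrm{cost}}$, and the opening threshold is at most $2H/(3V)$. This proves the first claim.

By (3), $\Lambda_\omega<\Lambda':=\min\{\Lambda_\omega+\eta,\ 2H/(3V)\}$. Choose feasible vectors $n^k$ in (2) with value below $\Lambda'$. Since $I_k$ is nondecreasing, we may take their entries positive and rational. Put $w_k=n^k/|n^k|$. By homogeneity, $I_k(w_k)\ge1/|n^k|$. Lemma 4 then provides fixed rules $\pi_k^\circ$ with positive growth, with $|a_k|+\lambda_k\mu^*<1$, and with cost below $\Lambda'$.

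For large $m$, on $A_m$, the leader is $k^*$ and $b\le\mu^*+4/m$. The rules $\pi_k^\circ$ are then eligible. By (13), uniformly on $A_m$, their estimated cost tends to their true cost and the threshold tends to $2H/(3V)$. So for large $m$ the audit opens, and the chosen plan has $\mathrm{cost}\le\widehat{\mathrm{cost}}<\Lambda'$. ∎

### 10.2 Adversarial Bounds

Fix a comparator $k$. Since $\hat\ell_i$ is unbiased, the blocks of one FTRL copy cost each agent $B\rho(k)$. Apply Lemma 3 with $\bar N=\lceil J/2\rceil$ and $\bar N=\lfloor J/2\rfloor$. The square roots of these numbers sum to at most $\sqrt{2J}$, so the learning blocks cost at most
$$8.8\sqrt{KT/V}+4.6\sqrt{BT\log K}+40B\log K+4B .$$
A probe and its idle block together cost at most $2B$. By Lemma 1, (6) and (9), all other complete blocks cost at most
$$B\sum_{\mathcal M}(c_m+2\beta_m+6Km2^m)\le B\sqrt J\le1.3\sqrt{BT\log K}.$$
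The incomplete block costs at most $B$, and $5\le8\log K$. This proves part (a).

### 10.3 Stochastic Bounds

By (6), (9) and $H\ge1$, the sum $\mathrm{Cal}_v+\mathrm{Err}$ is at most $H\log T/(2V)$. It is also $O(\sqrt{\log T})$. Lemma 8 and (9) give
$$\mathrm{Probe}_v\le\omega_v\,\frac{2H}{3V}\sum_{\mathcal M}\log J_m\le2\omega_v\,\frac{H\log T}V .$$
Substituting into Lemma 7 proves part (b).

For part (c), fix $\eta\in(0,1)$. By Lemma 8, $\mathbb P(O_m^c)\le\varepsilon_m$ for large $m$. Hence $\mathrm{Learn}=O(1)$, and $\mathbb P(E_m)\to1$ by Lemma 6(a). Credits carry over between epochs, so Lemma 6(b), applied to epoch $m-1$, gives for all large $m$
$$\mathbb P\Big(O_m\cap\Big\{\min_{k\ne k^*}S_k^m<\tau_m^{1-\eta}\Big\}\Big)\le\eta .$$
For all large $m$, the $m$-th term of (12) is therefore at most
$$\omega_v(\Lambda_\omega+\eta)\Big[\log\Big(1+\frac{J_m}{\tau_m^{1-\eta}}\Big)+\eta\log J_m\Big]\le\omega_v(\Lambda_\omega+\eta)\Big[\log\frac{J_m}{\tau_m}+\log2+2\eta\log J_m\Big].$$
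The finitely many earlier epochs contribute $O(1)$. The terms $\log(J_m/\tau_m)$ telescope to at most $\log T$, and $|\mathcal M|=O(\log\log T)$. Using (9) once more,
$$\limsup_{T\to\infty}\frac{R_T(v)}{\omega_v\log T}\le(\Lambda_\omega+\eta)(1+6\eta).$$
Let $\eta\to0$. By part (b) the algorithm is consistent and $R_T(v)/\log T$ is bounded. Theorem 3(b), proved independently in Section 12, then gives the matching lower limit.

### 10.4 Proof for Communication Cost

An instruction contains a distribution, or an arm and a rule index, or a leader and a probe $(k,u,t)$. A report contains $K$ sums in a learning block, one in a calibration block, and two in an audit block. Each tree edge carries one instruction and one report per block. A probe report, like a deviation record of FedFTRL, comes from a single observation, and we make no formal privacy claim. ∎

## 11 Proof of Theorem 2

**The variant.** We make three changes to Algorithm 1.

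1. Take $W=[V]\setminus U$.
2. If epoch $m-1$ opened an audit, epoch $m$ inherits its leader $\hat k$, and the agents of $U$ play $\hat k$ throughout the calibration. The estimates $\hat\mu_k$ for $k\ne\hat k$ are then discarded and omitted from $A_m$. Otherwise the calibration is unchanged.
3. For each $k\ne\hat k$, choose the eligible rule with the largest $\hat g_k$. Open an audit whenever a plan exists.

The retained estimates have the same laws as before, so $\mathbb P(A_m^c)\le\varepsilon_m$. Lemmas 1, 3 and 5–7 apply, as do Sections 10.2 and 10.4. Condition (8) says exactly that $\mu_k^W>\mu^*$ for all $k\ne k^*$. If it fails, $O_m$ is empty by Lemma 5, and Lemma 7 gives $O(\log T)$ regret.

Now assume (8). For each $k\ne k^*$, pick a rational $b_k\in(\mu^*,\mu_k^W)$. Take $w$ uniform on $W$ and $a=(1-\lambda b_k)w$. This rule satisfies $|a|+\lambda\mu^*<1$, and its growth is $\lambda(\mu_k^W-b_k)+O(\lambda^2)$. Fix a small rational $\lambda$ for which all these growths exceed some $g_0>0$.

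For large $m$, on $A_m$ with leader $k^*$, these rules are eligible. The audit then opens, and the chosen rules have growth at least $g_0-2/m\ge g_0/2$. By (9) and (12), $\mathrm{Probe}_v=O(\log T)$. So every agent again has $O(\log T)$ regret.

Next, $A_{m-1}\cap A_m\subseteq O_m$ for large $m$. Indeed, if epoch $m-1$ opened an audit, the inherited leader is $k^*$ by Lemma 5. Otherwise the full calibration selects $k^*$. Hence $\mathbb P(O_m^c)\le\varepsilon_{m-1}+\varepsilon_m$ for large $m$, and $\mathrm{Learn}=O(1)$. The series defining $\mathrm{Err}$ converges.

For $u\in U$ we have $\mathrm{Probe}_u=0$. On $O_{m-1}$, agent $u$ plays $k^*$ throughout the calibration of epoch $m$. Thus
$$\mathrm{Cal}_u\le Bc_{m_0}+B\sum_{m>m_0}c_m\,\mathbb P(O_{m-1}^c)<\infty .$$
Lemma 7 now gives $\sup_TR_T(u)<\infty$.

**The converse.** Suppose that $\mu^*>0$ and $\mu_k^W\le\mu^*$ for some $k\ne k^*$. Fix $p\in(0,\frac12)$, and put $\epsilon=T^{-p}$ and $\epsilon'=\epsilon\mu^*/2$. Modify arm $k$ by replacing each loss with zero independently, with probability $\epsilon$ at agents of $W$ and probability $1-\epsilon'$ at agents of $U$.

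The new average mean is at most $(1-\epsilon)\mu^*+\epsilon'=\mu^*-\epsilon'$. For large $T$, the divergences are at most $2\epsilon$ on $W$ and at most $\log(1/\epsilon')$ on $U$.

Let $\mathcal E$ be the event that agent 1 plays $k^*$ at least $T/2$ times. Consistency gives $\mathbb P(\mathcal E)\to1$ and $\epsilon\,\mathbb EN_{v,k}\to0$ for all $v$. Conditioning on the losses shows that the $O(\sqrt T)$ bound holds uniformly over stochastic instances. Hence $\mathbb P'(\mathcal E)=O(\sqrt T/(T\epsilon'))=O(T^{p-1/2})$. Fact 2 yields
$$\big(p\log T+O(1)\big)\sum_{u\in U}\mathbb EN_{u,k}\ge\Big(\frac12-p-o(1)\Big)\log T .$$
So $\liminf_T\sum_{u\in U}R_T(u)\ge\Delta_k\big(\frac1{2p}-1\big)$. Let $p\to0$. ∎

## 12 Proof of Theorem 3

(a) We use two standard bounds, valid for all $K\ge2$ and $N\ge1$.

- Every learner with $N$ pulls has pseudo-regret $\Omega(\min\{N,\sqrt{KN}\})$ on some Bernoulli instance (Auer et al., 2002, proof of Theorem 5.1).
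- The minimum of $K$ independent Binomial$(N,\frac12)$ variables has mean $N/2-\Omega(\min\{N,\sqrt{N\log K}\})$ (see Orabona & Pál, 2015).

Give all agents the same Bernoulli laws. The network is then a single learner with $VT$ pulls, whose pseudo-regret is $\sum_vR_T(v)$. Hence some agent has regret $\Omega(\min\{T,\sqrt{KT/V}\})$.

For the network term we adapt the blocking argument of Weinberger & Ordentlich (2002) and Yi & Vojnovic (2023). Take two agents at distance $D$. Every agent is at distance at least $\lceil D/2\rceil$ from one of them. So one of the two, say $v$, has a set $F$ of at least $V/2$ agents at that distance or more.

Let $d=\min\{T,\lceil D/2\rceil\}$, and form $N=\lfloor T/d\rfloor$ consecutive intervals of length $d$. In each interval, give all agents of $F$ the same fresh uniform vector in $\{0,1\}^K$ as their loss. Set all other losses to zero. No information about this vector reaches $v$ before its last play in the interval. The expected regret of $v$ against the best arm in hindsight is therefore
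$$\Omega\big(d\min\{N,\sqrt{N\log K}\}\big)=\Omega\big(\min\{T,\sqrt{DT\log K}\}\big).$$
In both constructions, averaging yields a fixed loss sequence. Taking the larger of the two bounds proves the first claim.

For the stochastic claim, draw $k^*$ uniformly. Give the agents of $F$ the constant losses $\mathbb I(k\ne k^*)$, and give the others zero. All gaps are at least $1/2$. In each of the first $d$ rounds, $v$ misses $k^*$ with probability at least $1/2$. For some $k^*$, its regret is thus at least $d/4\ge\min\{T,D\}/8$.

(b) Suppose that $(R_T(v)/\log T)_v\to r$ along a sequence of horizons. Since $R_T(v)=\sum_k\Delta_k\mathbb EN_{v,k}$, we can pass to a subsequence on which $\mathbb EN_{v,k}/\log T\to n_v^k$ for all $v$ and all $k\ne k^*$. Then $r=\sum_{k\ne k^*}\Delta_kn^k$.

Fix $k\ne k^*$ and an alternative $\nu'$ for it. Under $\nu'$, arm $k$ is the unique best arm. Let $\mathcal E$ be the event that agent 1 plays $k^*$ at least $T/2$ times. Consistency gives $\mathbb P(\mathcal E)\to1$ and $\mathbb P'(\mathcal E)\le T^{-1+o(1)}$. By Fact 2,
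$$\sum_v\mathbb E[N_{v,k}]\,\mathrm{KL}(\nu_{v,k},\nu'_v)\ge(1-o(1))\log T.\tag{14}$$
Divide by $\log T$, pass to the limit, and take the infimum over $\nu'$. This gives $I_k(n^k)\ge1$ for every $k\ne k^*$, so $r\in\mathcal R$. ∎
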